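# Sharp Regret Rates for Stopping a Dependent Sequence with Prescribed Expected Maxima

Claude

*Autonomous unpublished manuscript*

**Abstract.** For i.i.d. observations with unknown distribution, Goldenshluger and Zeevi obtained relative regret of order $\ln\ln\ln n/(\ln n)^\beta$ on classes of Gumbel type and $(\ln n/n)^{1/\alpha}$ on classes of reverse–Weibull type. Their lower bounds lack the logarithms in the numerators. We discard independence and assume only that the observations are non-negative and that, for one distribution in the class, every block of $m$ consecutive observations has the same expected maximum as $m$ independent draws. In this larger model both rates are minimax, logarithms included, and in the Gumbel case we find the exact constant. The lower bounds hold even for stationary ergodic sequences whose law is known. For example, one such sequence has the expected maxima of i.i.d. standard exponential variables, and its optimal stopping value is $\ln n-(1+o(1))\ln\ln\ln n$. In the worst case over the model, rules based on relative ranks do no better than accepting the first observation.

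**Keywords:** optimal stopping, prophet inequalities, stationary sequences, expected maxima, extreme-value distributions, minimax regret.

**AMS Subject Classification:** 60G40, 62L15, 60G70.

## 1 Introduction

**Background and problem formulation.** Let $(X_t)$ be a sequence of non-negative integrable random variables with law $P$. We observe $X_1,\dots,X_n$ one at a time and select one of them by a stopping rule $\tau\le n$. The relative regret of the rule is

$$\mathcal R_n[\tau;P]:=1-\frac{\mathrm EX_\tau}{\mu_n},\qquad \mu_m:=\mathrm E\max_{1\le t\le m}X_t .$$

Goldenshluger and Zeevi (2022), referred to below as GZ, considered i.i.d. observations with an unknown distribution $G$. On nonparametric classes $\mathcal G_\beta(A)$ and $\mathcal W_\alpha(A)$ they bounded the regret of a rank-based rule by constant multiples of

$$\phi_n:=\frac{A\ln\ln\ln n}{(\ln n)^\beta}\qquad\text{and}\qquad \varphi_n:=A\Big(\frac{\ln n}{n}\Big)^{1/\alpha},\tag{1}$$

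respectively. Their lower bounds are of order $A(\ln n)^{-\beta}$ and $An^{-1/\alpha}$.

For i.i.d. observations the extra logarithms can be avoided in several cases. They are absent when $G$ is known (Kennedy and Kertz 1991). For uniform distributions they are removed by the rule with bounded expected rank of Chow et al. (1964). Kim, Grebennikova and Perchet (2026) removed them for exponential and power families with an unknown parameter. We show that the rates (1) are nevertheless sharp for a different problem, in which independence is not assumed.

In the i.i.d. model the expected maxima are

$$\mu_m(G):=\int_0^\infty[1-G^m(x)]\,\mathrm dx,\qquad m\ge1.$$

These numbers determine $G$ (Chan 1967). Thus a hypothesis on $G$ is a hypothesis on the growth of the benchmark $\mu_m$, and in that form it makes sense for any sequence.

Let $\mathcal S^+(G)$ be the set of laws of non-negative sequences in which every block of $m$ consecutive terms has expected maximum $\mu_m(G)$, for every $m\ge1$. Let $\mathcal S(G)$ consist of the strictly stationary laws in $\mathcal S^+(G)$. For a class $\Sigma$ of distributions, $\mathcal S(\Sigma)$ and $\mathcal S^+(\Sigma)$ denote the unions over $G\in\Sigma$. No mixing condition is imposed. For such a set $\mathcal P$ of laws we study

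$$\mathcal R_n^\circ[\mathcal P]:=\sup_{P\in\mathcal P}\inf_\tau\mathcal R_n[\tau;P]\;\le\;\mathcal R_n^*[\mathcal P]:=\inf_\tau\sup_{P\in\mathcal P}\mathcal R_n[\tau;P].$$

The first quantity is the worst regret under full information, and the second is the minimax regret.

Stopping of dependent sequences has been studied under other assumptions. Hill and Kertz (1983) proved sharp prophet inequalities for arbitrary bounded sequences, where martingales are extremal. Rinott and Samuel-Cahn (1987) treated negative dependence, and Kühne and Rüschendorf (2003) treated sequences whose extremes have a Poisson limit. Kohler and Walk (2013) learned a rule for a fixed horizon from the past of a stationary ergodic process. Ezra and Garbuz (2024) considered independent copies of a correlated block, and Fischer and Schewior (2026) considered mixtures of i.i.d. sequences. The formulation nearest to ours is that of Kleer and Noordenbos (2025), who allow arbitrary dependence and prescribe the distribution of the overall maximum. Comparing the maxima of a stationary sequence with those of an i.i.d. sequence is also the idea behind the phantom distribution functions of O'Brien (1987). We know of no earlier regret bounds for $\mathcal S(\Sigma)$.

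**Main contributions.** There are three.

1. We extend the rates (1) to $\mathcal S^+(\mathcal G_\beta(A))$ and $\mathcal S^+(\mathcal W_\alpha(A))$. The rule stores one observation, and for stationary sequences it needs no randomization.

2. We show that in this model the rates cannot be improved, even for a known stationary ergodic law. The minimax regret is $(1+o(1))\phi_n$ in the first case and of exact order $\varphi_n$ in the second. We also find the rate on $\mathcal S(G)$ for every continuous $G$ on $[0,\infty)$ in the Gumbel or reverse–Weibull domain. In the Gumbel domain the constant is exact, with no second-order condition.

3. We show that the worst-case regret of rank-based rules on $\mathcal S(G)$ equals that of the rule $\tau\equiv1$. So the rates of GZ survive the loss of independence, but they can no longer be attained using ranks.

**Organization of the paper.** Section 2 defines the rule and bounds its regret. The theorems are stated in Section 3. Section 4 constructs the sequences used for the lower bounds, and Section 5 discusses the scope of the results. All proofs are in Section 6.

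**Notation and conventions.** Every distribution $G$ is continuous, is concentrated on $[0,\infty)$ and has finite mean. We write $\bar G=1-G$, and $x^*$ is the right endpoint of $G$. Sequences are indexed by $\mathbb Z$. Stopping rules may use independent randomization. The relative ranks are $R_t=\sum_{j=1}^t\mathbf 1\{X_t\le X_j\}$, and $\mathscr T(\mathscr R)$ is the set of rules that see only these ranks. Finally, $[x]_+=\max(x,0)$.

## 2 The Proposed Stopping Rule

Fix an integer $1\le s<n$ and a number $k>0$. The rule records $B:=\max_{1\le t\le s}X_t$ and then asks for $B$ less a discount that grows geometrically:

$$\tau_{s,k}:=\min\{t>s:\;X_t\ge(1-\delta_t)B\},\qquad \delta_t:=\exp\Big\{-k\,\frac{n-t}{n-s}\Big\}.$$

The randomized version $\tau_{s,k,w}$, where $w>0$, uses instead

$$\delta_t:=\exp\Big\{\zeta-(k+w)\frac{n-t}{n-s}\Big\},$$

with $\zeta$ uniform on $[0,w]$. Both rules stop by time $n$ because $\delta_n\ge1$. Thresholds randomized on a logarithmic scale are familiar from online search (El-Yaniv et al. 2001). Here that scale is applied to the discount.

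**Proposition 1.** *Let $1\le m\le n-s$.*

*(i) For every non-negative integrable stationary sequence,*

$$\mu_n-\mathrm EX_{\tau_{s,k}}\le\mu_n-\mu_s+e^{km/(n-s)}\big[\mu_n-\mu_m+e^{-k}\mu_n\big].$$

*(ii) For every law in $\mathcal S^+(G)$,*

$$\mu_n-\mathrm EX_{\tau_{s,k,w}}\le\mu_n-\mu_s+e^{(k+w)m/(n-s)}\Big[\Big(1+\frac kw\Big)(\mu_n-\mu_m)+e^{-k}\mu_n\Big].$$

**Remark 1.** Take $3\le k\le n$, $s=\lfloor n/2\rfloor$ and $m=\lceil n/k\rceil$. The bound in (i) is then at most an absolute constant times $\mu_n-\mu_m+e^{-k}\mu_n$. Propositions 1 and 2 of GZ give a bound of the same form, with the expected spread of the top $k+1$ order statistics in place of $\mu_n-\mu_m$. Letting $k=k_n$ grow slowly, we see that the relative regret tends to zero for every non-negative stationary sequence with slowly varying $(\mu_m)$. This extends the positive part of their Theorem 1.

## 3 Main Results

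**Extreme value notation.** Let $\mathcal D(\Lambda)$ and $\mathcal D(\Psi_\alpha)$ be the Gumbel and reverse–Weibull domains of attraction, and let $U(t):=\inf\{x:\bar G(x)\le1/t\}$. We put

$$p:=0,\quad a(t):=t\int_{U(t)}^{x^*}\bar G(x)\,\mathrm dx\qquad\text{if }G\in\mathcal D(\Lambda),$$

$$p:=1/\alpha,\quad a(t):=x^*-U(t)\qquad\text{if }G\in\mathcal D(\Psi_\alpha).$$

For i.i.d. observations with known $G$, the optimal relative regret is of order $a(n)/U(n)$. The rate on $\mathcal S(G)$ turns out to be

$$\chi_n:=1-\frac{U(n/L_n)}{U(n)},\qquad\text{where }L_n:=\ln\frac{U(n)}{a(n)}.$$

By Lemma 1 below, $\chi_n$ is always of larger order than $a(n)/U(n)$. Let $C_p:=(1+p)^{1+p}/p^p$. Constants at $p=0$ are defined by continuity.

**Regret for a given sequence of expected maxima.**

**Theorem 1 (regret on $\mathcal S(G)$).** *Let $G$ be a continuous distribution on $[0,\infty)$ in $\mathcal D(\Lambda)$ or $\mathcal D(\Psi_\alpha)$. Then*

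$$\frac1{1+p}\le\liminf_{n\to\infty}\frac{\mathcal R_n^\circ[\mathcal S(G)]}{\chi_n}\le\limsup_{n\to\infty}\frac{\mathcal R_n^*[\mathcal S(G)]}{\chi_n}\le\Gamma(1+p)\Big(\frac ep\Big)^p .$$

*The lower bound holds already for the ergodic laws in $\mathcal S(G)$. The upper bound, multiplied by $C_p$, holds for $\mathcal S^+(G)$. For $G\in\mathcal D(\Lambda)$ all these constants equal one.*

**Minimax regret over nonparametric classes.** We use the classes of GZ with constants $t_0>2$ and $x_0>1$ common to the whole class. A convention of this kind is needed for bounds that are uniform in $G$.

**Definition 1.** The class $\mathcal G_\beta(A)$ consists of the $G\in\mathcal D(\Lambda)$ with

$$\frac{U(tx)}{U(t)}-1\le\frac{A\ln x}{(\ln t)^\beta},\qquad t\ge t_0,\ x\ge x_0.\tag{2}$$

The class $\mathcal W_\alpha(A)$ consists of the $G\in\mathcal D(\Psi_\alpha)$ with $1-U(t)/x^*\le At^{-1/\alpha}$ for $t\ge t_0$.

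GZ also require members of $\mathcal G_\beta(A)$ to satisfy

$$\frac{U(t)-U(t/2)}{a(t/2)}\ge\kappa_1,\qquad\frac{a(t/2)}{a(t)}\ge\kappa_2,\qquad t\ge t_0.\tag{3}$$

These ratios tend to $\ln2$ and $1$. The next theorem holds without (3), and also with (3) for any $\kappa_1<\ln2$ and $\kappa_2<1$.

**Theorem 2 (the rates (1) are minimax under dependence).** *Let $A,\alpha,\beta>0$.*

*(i) For $\Sigma=\mathcal G_\beta(A)$, each of $\mathcal R_n^\circ[\mathcal S(\Sigma)]$, $\mathcal R_n^*[\mathcal S(\Sigma)]$ and $\mathcal R_n^*[\mathcal S^+(\Sigma)]$ equals*

$$(1+o(1))\,\frac{A\ln\ln\ln n}{(\ln n)^\beta}.$$

*On $\mathcal S(\Sigma)$ this is achieved by $\tau_{s,k}$ with $s=\lfloor n/2\rfloor$ and $k=\beta\ln\ln n$.*

*(ii) For $\Sigma=\mathcal W_\alpha(A)$ and $p=1/\alpha$,*

$$\frac{p^p}{1+p}\le\liminf_{n\to\infty}\frac{\mathcal R_n^\circ[\mathcal S(\Sigma)]}{\varphi_n}\le\limsup_{n\to\infty}\frac{\mathcal R_n^*[\mathcal S(\Sigma)]}{\varphi_n}\le e^p\,\Gamma(1+p).$$

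*The upper bound is satisfied by $\tau_{s,k}$ with $s=\lceil n/\sqrt{\ln n}\,\rceil$ and $k=p\ln n$. Multiplied by $C_p$, it holds for $\mathcal R_n^*[\mathcal S^+(\Sigma)]$.*

*In both parts the lower bounds hold already for ergodic laws.*

**One sequence for all horizons.** The unfavorable laws in Theorems 1 and 2 depend on $n$. Under a tail condition, one law serves for all large $n$. The condition holds throughout $\mathcal D(\Psi_\alpha)$, and for the exponential, gamma and half-normal distributions.

**Theorem 3 (a fixed unfavorable sequence).** *Let $G$ be as in Theorem 1, and assume $a(t)/U(t)=O(1/\ln t)$. There is an ergodic $P\in\mathcal S(G)$ such that*

$$\liminf_{n\to\infty}\;\chi_n^{-1}\inf_\tau\mathcal R_n[\tau;P]\ge\begin{cases}1,&p=0,\\ (1-4e^{-2})(e^{-5p}-e^{-6p}),&p>0.\end{cases}$$

**Example 1.** For the standard exponential distribution, $\mu_m(G)=1+\frac12+\dots+\frac1m$ and $L_n=\ln\ln n$. The optimal stopping value of the i.i.d. sequence is $\ln n+o(1)$. By Theorem 1, every non-negative stationary sequence with these expected maxima has value at least

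$$\ln n-(1+o(1))\ln\ln\ln n .$$

By Theorem 3, equality holds for one ergodic sequence.

**Example 2.** For the uniform distribution on $[0,1]$, $\mu_m(G)=m/(m+1)$, and the optimal regret of the i.i.d. sequence is asymptotic to $1/n$. On $\mathcal S(G)$ the worst regret lies between $(\frac12-o(1))\ln n/n$ and $(e+o(1))\ln n/n$, whether or not the law is known.

**Rules based on relative ranks.**

**Theorem 4 (ranks do not help).** *For every continuous $G$ on $[0,\infty)$ with finite mean and every $n$,*

$$\sup_{P\in\mathcal S(G)}\;\inf_{\tau\in\mathscr T(\mathscr R)}\mathcal R_n[\tau;P]=1-\frac{\mu_1(G)}{\mu_n(G)}.$$

This quantity tends to $1$ in Example 1 and to $1/2$ in Example 2.

## 4 Unfavorable Sequences with Prescribed Expected Maxima

### 4.1 General idea

Start from an i.i.d. sequence and a high barrier. While the barrier is not crossed, the reward is reduced by a penalty that grows geometrically. At a crossing the penalty drops to zero. We choose the growth rate so that the penalty is a martingale until it reaches a cap. Waiting for a crossing then gains nothing in expectation. Martingales that grow or drop to zero are the classical hard instances for dependent prophet inequalities; see Hill and Kertz (1983).

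Suppose the penalty has mean $\theta$ and cap $\rho$, and the barrier is crossed with probability $\lambda$ per step. The martingale phase lasts about $\lambda^{-1}\ln(\rho/\theta)$ steps. Hence barriers with $1\ll n\lambda\ll\ln(\rho/\theta)$ contribute to the expected maximum but are of almost no use to a stopping rule. This is the source of $L_n$.

The construction below runs such penalties at all levels at once. Their clocks are nested so that, in any block of observations, all the penalties are smallest at the same moment. This preserves the expected maxima exactly.

### 4.2 The construction

Choose levels $0<c_0<c_1<\cdots$ increasing to $x^*$, and put $\theta_i:=1-c_{i-1}/c_i$ for $i\ge1$. Choose caps $\rho_i\in[\theta_i,1)$ such that

$$\sum_{i\ge1}\frac{\theta_i(\rho_i-\theta_i)}{(1-\theta_i)^2}<\infty.\tag{4}$$

For $x\in(c_{i-1},c_i)$ let $r=r(x):=\bar G(x)/\bar G(c_{i-1})$. If $r<1$, define

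$$h_i(x,j):=\min\{\rho_i,\ \varepsilon(1-r)^{-j}\},\qquad j=0,1,\dots,$$

where $\varepsilon=\varepsilon(x)\in(0,\theta_i]$ is the solution of

$$\sum_{j\ge0}r(1-r)^jh_i(x,j)=\theta_i.\tag{5}$$

The solution exists and is unique, since the left side increases strictly and continuously from $0$ to at least $\theta_i$ as $\varepsilon$ runs through $[0,\theta_i]$. If $r=1$, put $h_i(x,j):=\theta_i$.

Let $Y_t\sim G$, and let $V_{t,i}$ be uniform on $(c_{i-1},c_i)$, for $t\in\mathbb Z$ and $i\ge1$. All these variables are independent, and $\mathscr F_t$ is generated by those with time index at most $t$. For each $i$ and $t$ define:

- the *barrier* $\xi_i(t):=V_{u,i}$, where $u$ is the last time before $t$ with $Y_u>c_i$;
- the *counter* $N_i(t)$, the number of $u\in(u',t)$ with $Y_u>c_{i-1}$, where $u'$ is the last time before $t$ with $Y_{u'}>\xi_i(t)$;
- the *penalty* $D_i(t):=W_i(t)\mathbf 1\{Y_t\le\xi_i(t)\}$, where $W_i(t):=h_i(\xi_i(t),N_i(t))$.

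Here "before" is strict, so $\xi_i(t)$, $N_i(t)$ and $W_i(t)$ are $\mathscr F_{t-1}$-measurable. Finally, set

$$X_t:=(Y_t\wedge c_0)\prod_{i\ge1}\frac{1-D_i(t)}{1-\theta_i}.\tag{6}$$

**Proposition 2.** *(i) The product (6) converges almost surely. The sequence $(X_t)$ is stationary and ergodic, and its law belongs to $\mathcal S(G)$.*

*(ii) Let $I$ be a finite set of indices with $\ell_i:=\ln(\rho_i/\theta_i)>0$ for $i\in I$ and $\sum_{i\in I}\rho_i\le1$. Every $(\mathscr F_t)$-stopping time $1\le\tau\le n$ satisfies*

$$\mu_n-\mathrm EX_\tau\ge\Big(1-\sum_{i\in I}\rho_i\Big)\sum_{i\in I}\int_{c_{i-1}}^{c_i}\Big[1-r(x)-\frac{1+n\bar G(x)}{\ell_i}-G^n(x)\Big]_+\mathrm dx.\tag{7}$$

Since $X_t$ is $\mathscr F_t$-measurable, (7) applies to every stopping rule, even one that sees the infinite past. Randomized rules are covered by conditioning on the randomization.

We call the construction *one-layer* if $\rho_i=\theta_i$ for all $i\ge2$. Then (4) holds automatically, and (7) with $I=\{1\}$ involves only $c_0$, $c_1$ and $\rho_1$.

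## 5 Discussion

Our lower bounds concern the enlarged model. They do not assert that the logarithms in (1) are needed for i.i.d. observations. They show that any improvement of (1) must use more than non-negativity, stationarity, ergodicity and the expected maxima.

The sequence (6) agrees with an i.i.d. sample from $G$ in all expected maxima, but in general not in its marginal distribution or in the distributions of its maxima. Its difficulty comes from rare, deep falls of the reward.

Two questions remain open. The first is the exact constant in the reverse–Weibull case, where we determine only the order. The second is whether Theorem 3 needs its tail condition.

## 6 Auxiliary Results and Proofs

### 6.1 Auxiliary results and facts

By continuity of $G$, we have $\bar G(U(t))=1/t$, and $\bar G(x)\le1/t$ if and only if $x\ge U(t)$. For $G$ as in Theorem 1 we use three standard facts. See de Haan and Ferreira (2006, Sections 1.1–1.2) for the first two and Pickands (1968) for the third.

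- **(F1)** $U$ is slowly varying, $a$ is regularly varying with index $-p$, and $a(t)/U(t)\to0$.
- **(F2)** Locally uniformly in $x>0$, the ratio $[U(tx)-U(t)]/a(t)$ tends to $\ln x$ if $p=0$ and to $1-x^{-p}$ if $p>0$. Conversely, the first limit, with any positive function in place of $a$, implies $G\in\mathcal D(\Lambda)$.
- **(F3)** The ratio $[\mu_m(G)-U(m)]/a(m)$ tends to Euler's constant if $p=0$ and to $1-\Gamma(1+p)$ if $p>0$.

Put $q_n:=n/L_n$ and $\Delta_n:=U(n)-U(q_n)$. Since $\mu_n(G)\sim U(n)$, we have $\chi_n\sim\Delta_n/\mu_n(G)$.

**Lemma 1.** *Let $G$ be as in Theorem 1, and fix $y>0$.*

*(a) $L_n\to\infty$, $L_n=O(\ln n)$, $a(n)=o(\Delta_n)$, and $[U(n)-U(q_n/y)]/\Delta_n\to y^p$.*

*(b) If $m\sim q_n/y$, then $[\mu_n(G)-\mu_m(G)]/\Delta_n\to\Gamma(1+p)y^p$. If $s\sim n/y$, then $\mu_n(G)-\mu_s(G)=o(\Delta_n)$.*

*(c) $\int_{U(q_n/y)}^{U(n)}G^n(x)\,\mathrm dx=o(\Delta_n)$.*

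*(d) If $0\le d_n=o(L_n)$, then $1-U(ne^{-d_n})/U(ne^{d_n})\le e^{-(1-o(1))L_n}$.*

*Proof.* The claims about $L_n$ follow from (F1).

Suppose $p=0$. For fixed $x>1$ and large $n$, $\Delta_n$ is at least $U(xq_n)-U(q_n)$ and at least $U(n)-U(n/x)$. By (F2), and because $x$ is arbitrary, $a(q_n)+a(n)=o(\Delta_n)$.

Suppose $p>0$. Then $a(n)\le a(xq_n)\sim x^{-p}a(q_n)$ for every fixed $x$. Hence $\Delta_n\sim a(q_n)$ and $a(n)=o(\Delta_n)$. In both cases (a) and (b) now follow from (F1)–(F3).

For fixed $K>1$ and large $n$, the integral in (c) is at most

$$e^{-K}[U(n)-U(q_n/y)]+U(n)-U(n/K)=(e^{-K}y^p+o(1))\Delta_n .$$

Letting $K\to\infty$ proves (c).

For (d), note that $ne^{-d_n}\to\infty$. There is a constant $C$ with $U(et)-U(t)\le Ca(t)$ and $C^{-1}\le a(et)/a(t)\le C$ for large $t$. Summing increments gives $U(ne^{d_n})-U(ne^{-d_n})\le a(n)e^{O(1+d_n)}$. Divide by $U(ne^{d_n})\ge U(n)$. ∎

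### 6.2 Proofs

**Proof of Proposition 1.** Put $\lambda=(k+w)/(n-s)$, with $w=\zeta=0$ in case (i), and write $\tau$ for the rule. Since $\delta_t$ is increasing,

$$B-X_\tau\le B\delta_\tau\le B\delta_{s+m}+\sum_{t=s+m}^{n-1}B(\delta_{t+1}-\delta_t)\mathbf 1\{\tau>t\}.\tag{8}$$

We have $\mathrm EB=\mu_s\le\mu_n$ and $\delta_{s+m}\le e^{\lambda m-k}$. It remains to bound the sum.

Let $M_{t,m}:=\max_{t-m<j\le t}X_j$. If $\tau>t\ge s+m$, then $0\le M_{t,m}<(1-\delta_{t-m+1})B$. The factor $1-\delta_{t-m+1}$ is therefore positive, and the inequality persists when $B$ is replaced by any $B'\ge B$. As $\delta_{t+1}=e^{\lambda m}\delta_{t-m+1}$, the $t$-th term of the sum is at most

$$B'(\delta_{t+1}-\delta_t)\,\mathbf 1\{B'\delta_{t+1}<e^{\lambda m}(B'-M_{t,m})\}.\tag{9}$$

(i) Take $B'=M_{t,n}\ge B$. By stationarity, the expectation of (9) is unchanged if $(M_{t,n},M_{t,m})$ is replaced by $(M_{n,n},M_{n,m})$. After this replacement the indicator equals one on an initial range of $t$. The sum then telescopes to at most $e^{\lambda m}(M_{n,n}-M_{n,m})$, whose mean is $e^{\lambda m}(\mu_n-\mu_m)$.

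(ii) Take $B'=M_{n,n}$ and use $\delta_{t+1}-\delta_t\le\lambda\delta_{t+1}$. For constants $c,y\ge0$ we have $\mathrm E[ce^\zeta\mathbf 1\{ce^\zeta<y\}]\le y/w$. Hence (9) has mean at most $(\lambda/w)e^{\lambda m}(\mu_n-\mu_m)$. There are at most $n-s$ terms, and $(n-s)\lambda/w=1+k/w$. ∎

**Proof of Proposition 2.** Write $\xi_i,N_i,W_i$ for the values at $t=1$. They are $\mathscr F_0$-measurable.

$1^0$. *The state at a fixed time.* Given $(Y_t)$, the barriers $\xi_i$ are distinct variables of the array $(V_{t,i})$. So they are uniform, mutually independent, and independent of $(Y_t)$.

Fix their values. Read $Y_0,Y_{-1},\dots$ in this order, and split the list just before the first value exceeding $c_{i-1}$. The two parts are independent. The first determines $N_1,\dots,N_{i-1}$, and the second determines $N_i,N_{i+1},\dots$. Moreover, $N_i$ counts the exceedances of $c_{i-1}$ read before the first exceedance of $\xi_i$. Thus the pairs $(\xi_i,N_i)$, $i\ge1$, are independent, and by (5)

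$$\mathrm P\{N_i=j\mid\xi_i=x\}=r(1-r)^j,\qquad \mathrm E[W_i\mid\xi_i]=\theta_i.$$

The variables $(1-W_i)/(1-\theta_i)$ are independent with mean one, and their variances are bounded by the terms of (4). Their partial products form an $L^2$-bounded martingale. Hence

$$\Pi_i:=\prod_{l>i}\frac{1-W_l}{1-\theta_l}$$

converges almost surely and has mean one. Since $Y_1<x^*$ almost surely, $D_i(1)=W_i$ for all large $i$, so (6) converges. The sequence $(X_t)$ is a shift-equivariant function of an i.i.d. sequence, and is therefore stationary and ergodic.

$2^0$. *The maximum of a block.* Fix $m$, and put $Y^*=\max_{1\le t\le m}Y_t$ and $D_i^*=W_i\mathbf 1\{Y^*\le\xi_i\}$. If $Y^*\le\xi_i$, the $i$-th barrier is constant on $[1,m]$ and its counter is non-decreasing. Therefore, in all cases,

$$D_i(t)\ge D_i^*,\qquad 1\le t\le m.\tag{10}$$

We claim that at some time $t_*\in[1,m]$ equality holds in (10) for all $i$, and also $Y_{t_*}\wedge c_0=Y^*\wedge c_0$. Let $J$ be the number of $i$ with $\xi_i<Y^*$.

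If $J=0$, let $t_*$ be the first maximizer of $Y_t\wedge c_0$. No earlier value in the block exceeds $c_0$. So no barrier or counter has changed, and the claim holds.

If $J\ge1$, let $t_*$ be the first $t\ge1$ with $Y_t>\xi_J$. No earlier value in the block exceeds $c_J$. There are three cases:

- For $i>J$, the barrier and counter are unchanged, so $D_i(t_*)=W_i=D_i^*$.
- For $i=J$, the barrier is unchanged, so $D_J(t_*)=0$.
- For $i<J$, we have $Y_{t_*}>c_i>\xi_i(t_*)$, so $D_i(t_*)=0$.

Also $Y_{t_*}>c_0$, and the claim is proved. It gives

$$M:=\max_{1\le t\le m}X_t=(Y^*\wedge c_0)\prod_{i\ge1}\frac{1-D_i^*}{1-\theta_i}.\tag{11}$$

The variable $Y^*$ is independent of $\mathscr F_0$. Given $Y^*=y$, the factors in (11) are independent, and the $i$-th has mean

$$\frac{1-\theta_i\mathrm P\{\xi_i\ge y\}}{1-\theta_i}=\frac{(y\vee c_{i-1})\wedge c_i}{c_{i-1}}.$$

The product of these means telescopes, and $\mathrm E[M\mid Y^*]=Y^*$. This proves (i).

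$3^0$. *Separating the layers.* From now on $m=n$. Put $u_i=(D_i(\tau)-D_i^*)/(1-D_i^*)$, which lies in $[0,\rho_i]$. By (6), (10) and (11),

$$M-X_\tau\ge M\Big[1-\prod_{i\in I}(1-u_i)\Big]\ge\Big(1-\sum_{i\in I}\rho_i\Big)\sum_{i\in I}Mu_i.\tag{12}$$

If $Y^*\le c_{i-1}$, then $D_i(\tau)=D_i^*$. Otherwise $Y^*>c_0$ and $D_l^*=0$ for $l<i$, so (11) gives $M\ge c_i(1-D_i^*)\Pi_i$. In both cases

$$Mu_i\ge c_i\Pi_i\,[D_i(\tau)-D_i^*]\ge0.\tag{13}$$

$4^0$. *One layer.* Fix $i\in I$ and condition on $\mathscr F_0$, with $\xi_i=x$ and $N_i=j$. We may assume $r=r(x)<1$, since otherwise the integrand in (7) vanishes. Let $K$ be the number of integers $l\ge0$ with $\varepsilon(1-r)^{-l}\le\rho_i$. Define

$$H_t=\sum_{u=1}^t\mathbf 1\{Y_u>c_{i-1}\},\qquad S_t=(1-r)^{-H_t}\,\mathbf 1\{Y_1,\dots,Y_t\le x\}.$$

The process $S_t$ is a product of i.i.d. factors with mean one, so it is a martingale. Under the measure with density $S_n$, the variable $H_n$ is binomial with parameters $n$ and $\bar G(c_{i-1})$. Let $H$ denote a variable with this law.

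If $S_t>0$ and $j+H_t<K$, then $D_i(t)=\varepsilon(1-r)^{-j-H_{t-1}}$. Hence

$$D_i(t)\ge\varepsilon(1-r)^{1-j}S_t\,\mathbf 1\{j+H_t<K\}.$$

Optional stopping and the inequality $H_\tau\le H_n$ give

$$\mathrm E[D_i(\tau)\mid\mathscr F_0]\ge\varepsilon(1-r)^{1-j}\,\mathrm E[S_n\mathbf 1\{j+H_\tau<K\}\mid\mathscr F_0]\ge\varepsilon(1-r)^{1-j}\,\mathrm P\{j+H<K\}.$$

The last expression depends only on $(x,j)$. The variable $\Pi_i$ is $\mathscr F_0$-measurable, has mean one, and is independent of $(\xi_i,N_i)$. Averaging over $j$, we obtain

$$\mathrm E[\Pi_iD_i(\tau)\mid\xi_i=x]\ge\varepsilon r(1-r)\,\mathrm E[K-H]_+\ge\varepsilon(1-r)\,[rK-n\bar G(x)]_+.\tag{14}$$

Equation (5) reads $\theta_i=\varepsilon rK+\rho_i(1-r)^K$, and the definition of $K$ gives $\rho_i(1-r)^K<\varepsilon\le\theta_i$. It follows that

$$\varepsilon\ge\frac{\theta_i}{1+rK},\qquad \ell_i\le K\ln\frac1{1-r}\le\frac{rK}{1-r}.$$

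So the right side of (14) is at least

$$\theta_i(1-r)\Big[1-\frac{1+n\bar G(x)}{1+rK}\Big]\ge\theta_i\Big[1-r-\frac{1+n\bar G(x)}{\ell_i}\Big].$$

On the other hand, $\mathrm E[\Pi_iD_i^*\mid\xi_i=x]=\theta_iG^n(x)$. The difference of the two conditional expectations is non-negative by (10), so it is at least $\theta_i$ times the integrand in (7). Integrate against the density $1/(c_i\theta_i)$ of $\xi_i$, and apply (13) and (12). ∎

**Proof of Theorem 1.** $1^0$. *Upper bound.* Fix $\eta\in(0,1)$ and $u>0$. Apply Proposition 1(i) with $k=L_n$, $s=\lceil\eta n\rceil$ and $m=\lceil uq_n\rceil$. Since $e^{-k}\mu_n\sim a(n)$, parts (a) and (b) of Lemma 1 give

$$\limsup_{n\to\infty}\chi_n^{-1}\mathcal R_n^*[\mathcal S(G)]\le e^{u/(1-\eta)}\,\Gamma(1+p)\,u^{-p}.$$

Let $\eta\to0$. Take $u=p$ if $p>0$, and let $u\to0$ if $p=0$.

For $\mathcal S^+(G)$, Proposition 1(ii) with $w=vL_n$ gives in the same way the bound $e^{(1+v)u}(1+1/v)\Gamma(1+p)u^{-p}$. If $p>0$, take $v=1/p$ and $u=p/(1+v)$. If $p=0$, let $u\to0$ and then $v\to\infty$.

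$2^0$. *Lower bound.* Fix $y>1$. Use the one-layer construction with $c_0=U(q_n/y)$, $c_1=U(n)$ and $\rho_1=1/L_n$. By Lemma 1(d), $\ell_1\ge(1-o(1))L_n$.

Put $z(x)=q_n\bar G(x)$ and $b=y/(1+y)$. On $(c_0,c_1)$ we have $z\le y$, $r=z/y$ and $n\bar G/\ell_1\le(1+o(1))z$. By (7) and parts (a) and (c) of Lemma 1, uniformly in $\tau$,

$$\mu_n-\mathrm EX_\tau\ge\int_{c_0}^{c_1}\Big[1-\frac{z(x)}b\Big]_+\mathrm dx-o(\Delta_n).$$

For fixed $0<v<b$, the set $\{x\in(c_0,c_1):z(x)\le v\}$ has length $(v^p+o(1))\Delta_n$ by Lemma 1(a). The integral is the average of this length over $v\in(0,b)$. By Fatou's lemma it is at least $(b^p/(1+p)-o(1))\Delta_n$. Let $y\to\infty$. ∎

**Proof of Theorem 2.** Let $Q_m$ be the minimum of $m$ independent uniform variables on $[0,1]$, so that $\mu_m(G)=\mathrm EU(1/Q_m)$.

$1^0$. *Upper bound in (i).* Put $\omega_t=A(\ln t)^{-\beta}$. By (2) and monotonicity,

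$$U(t')\le U(t)\big[1+\omega_t\ln(x_0t'/t)\big],\qquad t'\ge t\ge t_0.$$

We also have $\mathrm E[-\ln(nQ_n)]_+\le1$, $\mathrm E[\ln(mQ_m)]_+\le1$ and $\mathrm P\{Q_m>m^{-1/2}\}\le e^{-\sqrt m}$. Let $t_0^2\le m\le n$. Apply the displayed inequality first with $t=m$, and then with $t'=m$ and $t=1/Q_m\in[\sqrt m,m]$. This gives

$$\mu_n\le U(m)\big[1+\omega_m(\ln(n/m)+\ln x_0+1)\big],$$

$$\mu_m\ge U(m)\big[1-e^{-\sqrt m}-2^\beta\omega_m(\ln x_0+1)\big].$$

Hence $1-\mu_m/\mu_n\le\omega_m[\ln(n/m)+C]$ with $C=C(A,\beta,x_0)$.

Use Proposition 1 with the stated $s$ and $k$, with $m=\lceil n/(k\ln^2k)\rceil$, and with $w=k\ln k$ in its part (ii). The exponential prefactors and $1+k/w$ tend to one. Both $1-\mu_s/\mu_n$ and $e^{-k}$ are $O(\omega_n)=o(\phi_n)$. Finally, $\omega_m\ln(n/m)\sim\phi_n$.

$2^0$. *Lower bound in (i).* Keep $k=\beta\ln\ln n$, and let $n$ be large. Define a continuous distribution $G$, depending on $n$, by

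$$U(e^v)=1+\int_0^vg(u)\,\mathrm du,\qquad g(u)=\frac{A}{(u\vee\ln n)^\beta}\exp\Big\{-\frac{[\ln(n/k^2)-u]_+}{\ln k}\Big\}.$$

Since $U\ge1$ and $g(u)\le Au^{-\beta}$, condition (2) holds. For $t\ge n$ the function $tU'(t)=\omega_t$ is slowly varying, so $G\in\mathcal D(\Lambda)$ by (F2).

Also $a(e^v)=\int_0^\infty g(v+u)e^{-u}\,\mathrm du$, and the Lipschitz constant of $\ln g$ tends to zero as $n\to\infty$. The ratios in (3) therefore tend to $\ln2$ and $1$ uniformly in $t$. Thus (3) holds for large $n$.

Use the one-layer construction with $c_0=U(n/k^2)$, $c_1=U(n)$ and $\rho_1=1/k$. Then $\theta_1\le2Ae^{-k}\ln k$, so $\ell_1\ge(1-o(1))k$. On the set where $\ln k\le n\bar G(x)\le k/\ln k$, the integrand in (7) is $1-o(1)$ uniformly. This set has length $\omega_n(\ln k-2\ln\ln k)\sim\phi_n$. Since $\mu_n\le U(n)+\omega_n=1+o(1)$, the lower bound follows.

$3^0$. *Part (ii).* Uniformly over the class, as $m\to\infty$,

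$$1-\frac{\mu_m}{\mu_n}\le1-\frac{\mu_m}{x^*}\le A\,\mathrm EQ_m^p+(1-1/t_0)^m=(1+o(1))A\,\Gamma(1+p)\,m^{-p}.$$

With the stated $s$ and $k$, both $s^{-p}$ and $e^{-k}$ are $o(\varphi_n)$. Proposition 1(i) with $m\sim n/\ln n$ gives the constant $e^p\Gamma(1+p)$. Proposition 1(ii) with $w=\ln n$ and $m\sim pn/((1+p)\ln n)$ gives $C_p$ times this constant.

For the lower bound, apply Theorem 1 to the distribution with $U(t)=1/(1+At^{-p})$. It belongs to $\mathcal W_\alpha(A)$, and it has $L_n\sim p\ln n$ and $\chi_n\sim p^p\varphi_n$. ∎

**Proof of Theorem 3.** $1^0$. Let $v_0=1$ and $v_i=v_{i-1}+\sqrt{\ln(i+1)}$. Take $c_i=U(e^{v_i})$ and $\rho_i=\sqrt{\theta_i}$. By (F2) and the tail condition, $\ln U(et)-\ln U(t)=O(1/\ln t)$. Hence

$$\theta_i\le\ln(c_i/c_{i-1})=O\big((v_i-v_{i-1})/v_{i-1}\big)=O(1/i),$$

and (4) holds. Let $P$ be the law of (6). It does not depend on $n$.

$2^0$. Let $I$ be the set of $i$ for which $[v_{i-1},v_i]$ meets $[\ln q_n,\ln n]$. The lengths of these intervals tend to infinity, and they are $O(\sqrt{\ln\ln n})$. This is $o(L_n)$, because $L_n\ge\ln\ln n-O(1)$. Lemma 1(d) gives $\max_{i\in I}\theta_i\le e^{-(1-o(1))L_n}$.

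For large $n$ we therefore have $\ell_i\ge L_n/3$ on $I$ and $|I|\le\ln L_n+2$. Also $\sum_{i\in I}\rho_i\to0$. With $z(x)=q_n\bar G(x)$, inequality (7) and Lemma 1(c) yield

$$\mu_n-\mathrm EX_\tau\ge\int_{U(q_n)}^{U(n)}[1-r(x)-3z(x)]_+\,\mathrm dx-o(\Delta_n).\tag{15}$$

$3^0$. Change variables to $v=-\ln\bar G(x)$. Lebesgue measure becomes the measure $\nu$ with $\nu[v',v'')=U(e^{v''})-U(e^{v'})$. The range of integration becomes $[\ln q_n,\ln n)$, of mass $\Delta_n$. Fix $K\ge2$ and put

$$E=[\ln q_n,\ln q_n+K)\cup\bigcup_i[v_i,v_i+K).$$

Outside $E$ both $r$ and $z$ are at most $e^{-K}$, so the integrand in (15) is at least $1-4e^{-K}$.

Suppose $p=0$. Fix $T>K$, and split $[\ln q_n,\ln n)$ into half-open intervals with lengths in $[T,2T]$. For large $n$ each piece meets at most two of the intervals forming $E$. By (F2), the normalized distribution function of $\nu$ on a piece is within $o(1)$ of the uniform one, uniformly over the pieces. Thus $E$ carries at most a fraction $2K/T+o(1)$ of the mass. Let $T\to\infty$ and then $K\to\infty$.

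Suppose $p>0$, and take $K=2$. For large $n$, at least one of the intervals $\ln q_n+[2,3)$ and $\ln q_n+[5,6)$ misses $E$. By Lemma 1(a), its mass is at least $(e^{-5p}-e^{-6p}-o(1))\Delta_n$. ∎

**Proof of Theorem 4.** The rule $\tau\equiv1$ gives the upper bound. For the lower bound we use an ordering familiar from adversarial secretary problems: high values decrease and low values increase, so each new observation falls between the two groups. We realize this ordering inside $\mathcal S(G)$.

$1^0$. Fix $0<b_1<b_2<x^*$. Let $\xi_1,\xi_2,\xi_3$ be independent, with bounded positive densities $\pi_1,\pi_2,\pi_3$ on $(0,b_1)$, $(b_1,b_2)$ and $(b_2,x^*)$. The random step function

$$f(y)=\sum_{j=1}^3\frac{\mathbf 1\{y>\xi_j\}}{\pi_j(\xi_j)}$$

satisfies $\mathrm Ef(y)=y$ for $0\le y<x^*$. Its jumps are bounded below by a positive constant. Let $\eta>0$ be less than half of that constant.

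Let $(Y_t)$ be i.i.d. with law $G$ and independent of $\xi=(\xi_1,\xi_2,\xi_3)$. The *type* of a time $t$ is the number of $j$ with $\xi_j<Y_t$. Let $N_t$ count the type-2 times strictly between $t$ and the last earlier type-3 time. Let $N_t'$ count the type-1 times strictly between $t$ and the first later type-3 time. Define the stationary sequence

$$X_t=f(Y_t)+\eta\cdot\begin{cases}2^{-N_t}-\mathrm E[2^{-N_t}\mid\xi],&t\text{ of type }2,\\ 2^{-N'_t}-\mathrm E[2^{-N'_t}\mid\xi],&t\text{ of type }1,\\ 0,&\text{otherwise.}\end{cases}$$

Then $X_t\ge0$, and a higher type always has a larger value.

$2^0$. Consider the block $[1,m]$, and let $Y^*=\max_{1\le t\le m}Y_t$. If its highest type is 2, the maximum of $X_t$ occurs at the first type-2 time, where $N_t=N_1$. If its highest type is 1, the maximum occurs at the last type-1 time, where $N_t'=N_m'$. In the other cases the maximum is $f(Y^*)$.

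Given $\xi$, both $N_1$ and $N_m'$ are independent of $Y_1,\dots,Y_m$. So the perturbation of the maximum has mean zero, and $\mu_m=\mathrm Ef(Y^*)=\mu_m(G)$. The law of $(X_t)$ belongs to $\mathcal S(G)$.

$3^0$. Now let $m=n$, and let $F$ be the event that $Y_1,\dots,Y_n\in(b_1,b_2)$. On $F$ only types 1 and 2 occur in $[1,n]$. The type-2 values strictly decrease and the type-1 values strictly increase. Therefore, on $F$,

$$R_t=R_t':=1+\sum_{u=1}^{t-1}\mathbf 1\{Y_u>\xi_2\}.$$

Given $\tau\in\mathscr T(\mathscr R)$, let $\tau'$ be the same rule applied to $(R_t')$. The event $\{\tau'=t\}$ is independent of $Y_t$ given $\xi$, so $\mathrm Ef(Y_{\tau'})=\mu_1(G)$. Since $\tau=\tau'$ on $F$,

$$\mathrm EX_\tau\le\eta+\mathrm Ef(Y_{\tau'})+\mathrm E[f(Y^*)\mathbf 1_{F^c}]=\eta+\mu_1(G)+\mathrm E[Y^*\mathbf 1_{F^c}].$$

This bound holds for all rank-based rules at once. Let $\eta\to0$, and then $b_1\to0$ and $b_2\to x^*$. ∎

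## References

Chan, L. K. (1967). On a characterization of distributions by expected values of extreme order statistics. *Amer. Math. Monthly* **74**, 950–951.

Chow, Y. S., Moriguti, S., Robbins, H. and Samuels, S. M. (1964). Optimal selection based on relative rank (the "secretary problem"). *Israel J. Math.* **2**, 81–90.

El-Yaniv, R., Fiat, A., Karp, R. M. and Turpin, G. (2001). Optimal search and one-way trading online algorithms. *Algorithmica* **30**, 101–139.

Ezra, T. and Garbuz, T. (2024). The competition complexity of prophet inequalities with correlations. arXiv:2409.06868.

Fischer, F. and Schewior, K. (2026). Prophet inequalities for mixtures of i.i.d. random variables. arXiv:2611.34264.

Goldenshluger, A. and Zeevi, A. (2022). Optimal stopping of a random sequence with unknown distribution. *Math. Oper. Res.* **47**, 29–49. Statements are numbered here as in the manuscript of March 11, 2019.

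de Haan, L. and Ferreira, A. (2006). *Extreme Value Theory: An Introduction.* Springer, New York.

Hill, T. P. and Kertz, R. P. (1983). Stop rule inequalities for uniformly bounded sequences of random variables. *Trans. Amer. Math. Soc.* **278**, 197–207.

Kennedy, D. P. and Kertz, R. P. (1991). The asymptotic behavior of the reward sequence in the optimal stopping of i.i.d. random variables. *Ann. Probab.* **19**, 329–341.

Kim, J., Grebennikova, A. and Perchet, V. (2026). Asymptotically optimal learning for parametric prophet inequalities. arXiv:2606.26893.

Kleer, P. and Noordenbos, D. (2025). Bayesian optimal stopping with maximum value knowledge. arXiv:2507.03497.

Kohler, M. and Walk, H. (2013). On data-based optimal stopping under stationarity and ergodicity. *Bernoulli* **19**, 931–953.

Kühne, R. and Rüschendorf, L. (2003). Approximate optimal stopping of dependent sequences. *Theory Probab. Appl.* **48**, 465–480.

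O'Brien, G. L. (1987). Extreme values for stationary and Markov sequences. *Ann. Probab.* **15**, 281–291.

Pickands, J. (1968). Moment convergence of sample extremes. *Ann. Math. Statist.* **39**, 881–889.

Rinott, Y. and Samuel-Cahn, E. (1987). Comparisons of optimal stopping values and prophet inequalities for negatively dependent random variables. *Ann. Statist.* **15**, 1482–1490.
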